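\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
{\LARGE\bf Lion and Man Game and the Topology\\[2mm] of Compact Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two players with the same maximum speed move in a compact geodesic space. Lion wins if, from any initial positions, he can come arbitrarily close to Man. We ask what his win says about the topology of the space. We prove that a space in which Lion wins has no non-trivial covering. In particular, a manifold or a polyhedron on which he wins, with any geodesic metric, is simply connected. Holes of higher dimension give no such obstruction. Lion wins on a typical convex surface in $\R^3$, although he loses on every smooth one. For suitable metrics he also wins on all spheres $S^n$ with $n\ge2$, on complex projective spaces, and on the triple suspension of any Peano continuum. It follows that a closed manifold of dimension at most three has a geodesic metric in which Lion wins if and only if it is simply connected.
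\end{abstract}

\section{Introduction}

This paper is about the lion-and-man game with an arbitrarily small positive capture radius. A pursuer (Lion) and an evader (Man) move at speed at most one in a compact geodesic space. The basic problem is to describe the spaces in which Lion wins.

Several sufficient conditions are known. Alexander, Bishop and Ghrist \cite{ABG} treated compact CAT(0)-spaces. Bramson, Burdzy and Kendall \cite{BBK} treated regular Euclidean domains whose loops can be contracted with uniformly decreasing length. Yufereva \cite{Y} proved that Lion wins in every compact geodesic space with the betweenness property, and stressed that the proof uses neither smoothness nor contractibility of loops. A quantitative version is given in \cite{KLN}. For strongly convex sets in locally compact spaces, the success of simple pursuit is equivalent to the fixed point property for continuous maps \cite{LNP}. Radial strategies in star-shaped spaces are studied in \cite{IMW}.

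Much less is known about necessary conditions. The closest result is \cite[Theorem 3.7]{BBK}: Man escapes in a regular Euclidean domain that contains a stable rubber band, that is, a loop all of whose iterates are strict local minima of length in a uniform sense. A non-trivial fundamental group need not provide such a loop. For several pursuers, Mohar \cite{Mo} bounded the number needed on a surface in terms of its genus, and Georgakopoulos \cite{Ge} showed that there is no topological upper bound in dimension three. On round spheres exactly two pursuers are needed \cite{IMW}.

The remark in \cite{Y} thus leaves two questions. Can Lion win in a space with an essential loop? Can he win in a space with a hole of any dimension? Finite graphs suggest that both answers are negative, because a cop-win graph can be dismantled to a point \cite{NW,Q}. But dismantling starts from the last move before the capture, and our game has no last move.

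We show that the two answers are different. Man escapes in every compact geodesic space that has a non-trivial covering (Theorem~\ref{th1}). No curvature bound, smoothness or finite dimension is assumed. On the other hand, Lion wins on a typical convex surface (Theorem~\ref{th2}). As far as we know, this is the first example of his win on a closed manifold, or in any space with non-trivial homology. From it we obtain such examples in all dimensions $n\ge2$ (Theorem~\ref{th3}), and a complete topological answer for closed manifolds of dimension at most three (Corollary~\ref{cor}).

Section~\ref{s2} contains motivating examples, and Section~\ref{s3} collects geometric facts. The game, two basic strategies and the results are stated in Section~\ref{s4}. The three theorems are proved in Sections~\ref{s5}, \ref{s6} and~\ref{s7}.

\section{Simple Examples}\label{s2}

\paragraph{Example 1} Let $K$ be a closed smooth Riemannian manifold. Man waits until Lion is much closer than the injectivity radius, and then steps directly away from him. In this way he keeps a positive distance forever (see Lemma~\ref{evade}). This argument uses the extension of geodesics, and Theorem~\ref{th2} shows that its conclusion fails for $C^1$ surfaces.

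\paragraph{Example 2} Let $K$ be a closed round hemisphere. Its boundary is an isometrically embedded circle. Nevertheless Lion wins: he goes to the pole and then advances while staying on Man's meridian \cite{IMW}.

\paragraph{Example 3} Let $K$ be the round projective plane, and let Man stay on a shortest non-contractible loop. His path lifts to the boundary of a hemisphere, so Lion approaches him as in Example~2. Hence running along a shortest essential loop does not prove Theorem~\ref{th1}. Nor does it suffice to escape in the covering sphere. There Man is safe at the antipode of Lion, but this point projects to Lion's own position.

\section{Geodesics and Coverings}\label{s3}

A metric space is \emph{geodesic} if any two of its points are joined by an isometric image of a segment. It is \emph{proper} if its closed balls are compact. A metric on a topological space is always required to induce the given topology.

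\begin{definition}
Let $r>0$. An \emph{$r$-line} in $K$ is a map $\gamma\colon\R\to K$ such that $d(\gamma(s),\gamma(t))=|s-t|$ whenever $|s-t|\le r$.
\end{definition}

A \emph{convex surface} is the boundary of a convex body in $\R^3$, with its intrinsic metric. Convex bodies with the Hausdorff metric form a Baire space. A property is \emph{typical} if it holds on a dense $G_\delta$ set. A typical convex surface is $C^1$ and strictly convex \cite{Kl}. We need Alexandrov's convergence theorem \cite[Chapter III]{Al}: if convex surfaces $S_k$ converge to a convex surface $S$, and points $x_k,y_k\in S_k$ converge to $x,y$, then $d_{S_k}(x_k,y_k)\to d_S(x,y)$. Together with the Arzel\`a--Ascoli theorem it gives the following.

\begin{lemma}\label{limit}
If $S_k\to S$ and $\gamma_k$ is an $r$-line on $S_k$, then a subsequence of $(\gamma_k)$ converges locally uniformly to an $r$-line on $S$.
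\end{lemma}

A covering is called \emph{non-trivial} if it is connected and has more than one sheet.

\begin{lemma}\label{cover}
Let a compact geodesic space $K$ have a non-trivial covering. Then there are a proper geodesic space $X$, a group $G\ne\{1\}$ of its isometries, a surjection $p\colon X\to K$ and a number $a>0$ such that, for all $x,y\in X$,
\[
d(px,py)=\min_{g\in G}d(gx,y),\qquad d(gx,x)\ge8a\quad\text{for }g\ne1 .
\]
\end{lemma}

\begin{proof}
The space $K$ is locally path-connected. By \cite[Section 2.5]{Sp}, a subgroup of $\pi_1(K)$ corresponds to a covering if and only if it contains the normal subgroup $\pi(\mathcal U)$ generated by the loops lying in members of some open cover $\mathcal U$. So some $\pi(\mathcal U)$ is a proper subgroup, and it gives a regular non-trivial covering $p\colon X\to K$. Let $G$ be its deck group, and lift the length metric to $X$. The space $X$ is complete and locally compact, hence proper and geodesic by the Hopf--Rinow theorem \cite[Chapter I.3]{BH}. The first formula follows by lifting geodesics. The number $a$ exists because all sufficiently short loops in $K$ lie in evenly covered sets.
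\end{proof}

\section{General Statement}\label{s4}

\subsection{Dynamics}

Let $K$ be a proper geodesic space. A \emph{trajectory} is a 1-Lipschitz map $[0,\infty)\to K$. A \emph{position} is a pair $(x,y)$, where Lion is at $x$ and Man is at $y$. A \emph{strategy} of Lion for this position assigns to each trajectory $M$ starting at $y$ a trajectory $L$ starting at $x$. It must be non-anticipative: $L|_{[0,t]}$ depends only on $M|_{[0,t]}$.

\begin{definition}
The \emph{value} $V(x,y)$ is the infimum of the numbers $c$ for which Lion has a strategy such that, for every $M$, we have $d(L(t),M(t))\le c$ at some time $t$. We say that \emph{Lion wins} in $K$ if $V\equiv0$.
\end{definition}

This is the $\eps$-capture criterion of \cite{Y}. Nothing changes if Lion observes Man only at multiples of a small step $h$. Indeed, he can play against a fictitious evader who runs through the observed points with delay $h$, and who is therefore always within $2h$ of Man.

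We say that \emph{Man escapes} if, from some initial position, he has a discrete-time strategy that keeps the distance above a fixed positive number against all trajectories of Lion. Such a strategy can be played step by step against any strategy of Lion, so in this case Lion does not win. Thus the paradoxes of \cite{BLW} do not arise.

\subsection{Description of the Basic Strategies}\label{strat}

Suppose that the distance equals $c$ at time $t_0$. We say that Lion \emph{follows the trail} if he runs along a geodesic to $M(t_0)$ and then puts $L(t)=M(t-c)$. The distance then never exceeds $c$. Hence, in the definition of $V$, the words ``at some time'' can be replaced by ``from some time on''.

The next statement is a variant of the compactness arguments in \cite{BBK,Y}.

\begin{proposition}\label{trail}
If a compact geodesic space $K$ contains no $\eps$-line, then Lion can reduce the distance to at most $\eps$ within a time that depends only on $K$ and $\eps$.
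\end{proposition}

\begin{proof}
There are $T,\eta>0$ such that every 1-Lipschitz curve $M$ on an interval of length $T$ satisfies
\begin{equation}\label{short}
d(M(t),M(t+\eps))\le\eps-\eta
\end{equation}
for some subinterval $[t,t+\eps]$. Otherwise we take counterexamples on $[-n,n]$ with $\eta=1/n$, and a subsequence converges to an $\eps$-line.

Lion plays in rounds. If a round starts at time $t_0$ with distance $c>\eps$, he follows the trail until the distance is at most $c-\eta$, and then starts a new round. Choose $t\in[t_0,t_0+T]$ satisfying \eqref{short}. If the round lasts until time $t+c$, the distance at that time is $d(M(t),M(t+c))\le c-\eta$. So each round takes time at most $T+\diam K$, and there are at most $1+\diam K/\eta$ rounds.
\end{proof}

Under the betweenness property an $r$-line is an isometric copy of $\R$, which cannot lie in a compact space. So Proposition~\ref{trail} covers the spaces of \cite{Y}, with a slightly different strategy.

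Man's strategies will come from invariant sets of positions.

\begin{lemma}\label{evade}
Let $K$ be a proper geodesic space, let $c,h_0>0$, and let $W\subset K^2$ be a set on which $d\ge c$. Suppose that for every $(x,y)\in W$ and every $x'$ with $d(x,x')\le h_0$ there is $y'$ with $d(y,y')\le d(x,x')$ and $(x',y')\in W$. Then, for every $h\in(0,h_0]$ and every initial position in $W$, Man has a discrete-time strategy keeping the distance at least $c-2h$. In particular, $V\ge c$ on $W$.
\end{lemma}

\begin{proof}
Man rests at his initial point $y_0$ during $[0,h]$. At time $ih$, $i\ge1$, he chooses $y_i$ with $d(y_{i-1},y_i)\le h$ and $(L(ih),y_i)\in W$, and he moves to $y_i$ during $[ih,(i+1)h]$. On this interval Lion is within $h$ of $L(ih)$ and Man is within $h$ of $y_i$.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{th1}
If a compact geodesic space has a non-trivial covering, then Man escapes in it. In particular, a semilocally simply connected compact geodesic space in which Lion wins is simply connected.
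\end{theorem}

The second sentence follows from the first by taking the universal covering. It applies to every geodesic metric on a compact polyhedron or on a compact manifold, with or without boundary.

\begin{theorem}\label{th2}
A typical convex surface contains no $r$-line for any $r>0$, and Lion wins on it. In particular, Lion wins on some strictly convex $C^1$ surfaces arbitrarily close to the round sphere.
\end{theorem}

So Lion's win implies neither contractibility nor the fixed point property for continuous maps. Every closed geodesic is an $r$-line for some $r$. Hence Theorem~\ref{th2} also strengthens Gruber's theorem \cite{Gr} that a typical convex surface has no closed geodesic.

\begin{theorem}\label{th3}
Each of the following spaces has a geodesic metric in which Lion wins:
\begin{enumerate}
\item the sphere $S^n$ for $n\ge2$;
\item the complex projective space $\mathbb{CP}^n$;
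\item the triple suspension of any Peano continuum, for instance of any compact connected polyhedron;
\item any finite product of these spaces.
\end{enumerate}
\end{theorem}

By item 3, after a shift of dimension Lion's win puts no restriction on homology, or even on the stable homotopy type.

A simply connected closed manifold of dimension one, two or three is homeomorphic to $S^2$ or $S^3$, by the classification of surfaces and Perelman's theorem \cite{MT}. Theorems~\ref{th1} and~\ref{th3} therefore give the following.

\begin{corollary}\label{cor}
A closed connected manifold of dimension at most three has a geodesic metric in which Lion wins if and only if it is simply connected.
\end{corollary}

The ``only if'' part holds in all dimensions. We do not know whether the ``if'' part does.

\section{Proof of Theorem 1}\label{s5}

Take $X$, $G$, $p$ and $a$ from Lemma~\ref{cover}. In this section $V$ is the value of the game with one Lion in $X$. To escape in $K$, Man has to avoid the whole $G$-orbit of Lion in $X$. We shall find a set of points that Man never needs to leave, and at which only one member of the orbit can be dangerous.

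\subsection{Behaviour of the Value}

\begin{lemma}\label{value}
The function $V$ has the following properties.
\begin{enumerate}
\item $V\le d$ and $V(x,z)\le V(x,y)+V(y,z)$. Hence $V$ is 1-Lipschitz in each argument.
\item For all $x,y,y'$ there is $x'$ with $d(x,x')\le d(y,y')$ and $V(x',y')\le V(x,y)$.
\item For all $x,y,x'$ there is $y'$ with $d(y,y')\le d(x,x')$ and $V(x',y')\ge V(x,y)$.
\item $V(gx,gy)=V(x,y)$ for $g\in G$, and $V(gx,x)\ge8a$ for $g\ne1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use strategies that guarantee their bound from some time on.

1. The bound $V\le d$ is clear. A strategy for $(y,z)$ turns Man's trajectory into a trajectory starting at $y$. Lion applies a strategy for $(x,y)$ to the latter. The composition is non-anticipative, and the two bounds add up.

2. Put $t=d(y,y')$, and let $x'$ minimize $V(\cdot,y')$ on the closed ball of radius $t$ about $x$. Take $c>V(x,y)$ and a strategy guaranteeing $c$. Let Man begin by running along a geodesic to $y'$. At time $t$ Lion is at a point $x_c$ of this ball, and the rest of his strategy shows that $V(x_c,y')\le c$. Hence $V(x',y')\le c$.

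3. Put $t=d(x,x')$, and let $y'$ maximize $V(x',\cdot)$ on the closed ball of radius $t$ about $y$. Lion can run to $x'$ and then play almost optimally from the position reached. So $V(x,y)\le V(x',y')$.

4. Invariance is clear. For the inequality, apply Lemma~\ref{evade} to the set $\{(gy,y):y\in X\}$.
\end{proof}

\subsection{Maximal Points}

Write $x\preceq y$, and say that $y$ \emph{dominates} $x$, if $V(y,x)=0$. By Lemma~\ref{value} this is a closed, reflexive, transitive and $G$-invariant relation. It replaces the domination of vertices used for graphs in \cite{NW,Q}.

\begin{definition}
A point $m\in X$ is \emph{maximal} if $m\preceq y$ implies $y\preceq m$. For a maximal point $m$ put
\[
[m]=\{y:m\preceq y\},\qquad D(x,m)=\min_{y\in[m]}d(x,y).
\]
\end{definition}

The set $[m]$ is closed, so the minimum is attained. Its points are maximal and dominate one another. By the triangle inequality, replacing $m$ by a point of $[m]$ changes neither $V(x,m)$ nor $V(m,x)$. Hence
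\begin{equation}\label{VD}
V(x,m)\le D(x,m),\qquad V(m,x)\le D(x,m).
\end{equation}

\begin{lemma}\label{zorn}
Every point of $X$ is dominated by a maximal point.
\end{lemma}

\begin{proof}
By Zorn's lemma it suffices to find an upper bound for a non-empty chain $C$. Suppose that $x\preceq y$ and $d(px,py)<8a$. Choose $g$ with $d(gx,y)<8a$. Then
\[
V(gx,x)\le V(gx,y)+V(y,x)<8a,
\]
so $g=1$ and $d(x,y)<8a$. Since $K$ is covered by finitely many sets of diameter less than $8a$, the chain $C$ is bounded. The sets $\{z\in\overline C:x\preceq z\}$, $x\in C$, are therefore compact. They are non-empty and nested, and any common point is an upper bound.
\end{proof}

The next proposition is the key step. Its second item says that Man loses nothing by staying among the maximal points.

\begin{proposition}\label{max}
Let $m$ and $n$ be maximal points.
\begin{enumerate}
\item If $x\preceq y$, then $D(y,m)\le D(x,m)$. Moreover, $D(n,m)=D(m,n)$.
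\item Every point $y$ is dominated by a maximal point $m'$ with $d(m,m')\le d(m,y)$.
\item The function $D$ is 1-Lipschitz in each argument, and the set of maximal points is closed.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $x'$ be a point of $[m]$ nearest to $x$. Lemma~\ref{value}(2), applied to the position $(y,x)$, gives $y'$ with $d(y,y')\le d(x,x')$ and $V(y',x')=0$. Then $y'\in[m]$, which proves the inequality. It follows that $D(\cdot,m)$ is constant on $[n]$. So $D(n,m)$ is the distance between the sets $[n]$ and $[m]$, and this is symmetric.

2. By Lemma~\ref{zorn} there is a maximal point $n$ dominating $y$. By item 1,
\[
D(m,n)=D(n,m)\le D(y,m)\le d(y,m).
\]
Take for $m'$ a point of $[n]$ nearest to $m$.

3. The Lipschitz property in the first argument is clear. If $n'$ is a point of $[n]$ nearest to $x$, then
\[
D(x,m)\le d(x,n')+D(n',m)=D(x,n)+D(n,m)\le D(x,n)+d(n,m).
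\]
This gives the property in the second argument. Finally, let maximal points $m_k$ converge to $x$, and let $x\preceq y$. By \eqref{VD} and item 1,
\[
V(m_k,y)\le D(y,m_k)\le D(x,m_k)\to0 .
\]
Hence $V(x,y)=0$, and $x$ is maximal.
\end{proof}

\subsection{The Dangerous Lion}

\begin{lemma}\label{danger}
There is $\eps\in(0,2a]$ such that the following holds for all $x\in X$ and all maximal $m$.
\begin{enumerate}
\item At most one $g\in G$ satisfies $D(gx,m)<4a$.
\item If $2a\le D(x,m)\le4a$, then $V(x,m)\ge\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $g$ and $g'$ both satisfy the inequality, then \eqref{VD} gives
\[
V(gx,g'x)\le V(gx,m)+V(m,g'x)<8a .
\]
So $g=g'$ by Lemma~\ref{value}(4).

2. Replacing $m$ by a point of $[m]$ nearest to $x$, we may assume that $(x,m)$ belongs to
\[
Z=\{(x,m): m\text{ is maximal},\ D(x,m)\ge2a,\ d(x,m)\le4a\}.
\]
This set is closed by Proposition~\ref{max}(3), and it is invariant under the diagonal action of $G$. Since $K$ is compact and $X$ is proper, $Z$ is the union of the translates of one compact subset. The continuous invariant function $V$ is positive on $Z$, because $V(x,m)=0$ means that $x\in[m]$. So it has a positive lower bound on $Z$.
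\end{proof}

\subsection{The Escape}

As in \cite{BBK}, Man rests while there is no danger. Here, however, danger is measured by $D$ rather than by $d$. Let $W$ be the set of pairs $(x,m)$ such that $m$ is maximal and, for every $g\in G$,
\begin{equation}\label{safe}
D(gx,m)\ge2a\quad\text{or}\quad V(gx,m)\ge\eps .
\end{equation}
Either alternative gives $d(gx,m)\ge\eps$. Hence $d(px,pm)\ge\eps$ on $W$.

The set $W$ is non-empty. Indeed, take a maximal point $m$ and $g\ne1$. Then $D(m,m)=0$ and $D(gm,m)\ge V(gm,m)\ge8a$. So $D(x,m)=2a$ for some $x$, and $(x,m)\in W$ by Lemma~\ref{danger}(1).

Let $(x,m)\in W$ and $d(x,x')\le a$. We look for $m'$ with $d(m,m')\le d(x,x')$ and $(x',m')\in W$. If $D(gx,m)\ge4a$ for all $g$, take $m'=m$.

Otherwise exactly one element $g_0$ satisfies $D(g_0x,m)<4a$. By \eqref{safe} and Lemma~\ref{danger}(2) we have $V(g_0x,m)\ge\eps$. Lemma~\ref{value}(3) gives a point $y$ with $d(m,y)\le d(x,x')$ and $V(g_0x',y)\ge\eps$. Proposition~\ref{max}(2) gives a maximal point $m'$ dominating $y$ with $d(m,m')\le d(x,x')$. Then
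\[
V(g_0x',m')\ge V(g_0x',y)-V(m',y)\ge\eps .
\]
For $g\ne g_0$ we have $D(gx',m')\ge4a-a-a=2a$. Thus $(x',m')\in W$.

Every step of Lion in $K$ lifts to a step of the same length in $X$. So the image of $W$ in $K^2$ satisfies the assumptions of Lemma~\ref{evade} with $c=\eps$ and $h_0=a$. With the step $h=\eps/4$, Man keeps the distance at least $\eps/2$ forever. \qed

\section{Proof of Theorem 2}\label{s6}

Fix $r>0$. By Lemma~\ref{limit}, the convex surfaces containing an $r$-line form a closed set. We shall show that this set is nowhere dense.

By a \emph{polytope} we mean a polyhedral convex surface. For a polytope $P$, let $P^\circ$ be the flat oriented surface obtained by deleting its vertices. Let $\mathcal L(P)$ be the set of $r$-lines on $P$, with the topology of locally uniform convergence. It is compact and invariant under time shifts. A shortest path never passes through a vertex, since the total angle there is less than $2\pi$. Hence all members of $\mathcal L(P)$ stay at distance at least some $\delta=\delta(P)>0$ from the vertices.

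\subsection{Bands}

The results of this subsection are close to those of Galperin, Kr\"uger and Troubetzkoy \cite{GKT} on billiard orbits that stay away from corners. We give a direct proof.

A \emph{development} is an orientation-preserving local isometry from a connected open subset of $\R^2$ to $P^\circ$. We use three elementary facts.
\begin{itemize}
\item[(a)] If two developments of convex sets agree at one point together with their differentials, then they agree on the intersection of the sets.
\item[(b)] If a development $\Phi$ is defined on the open disc of radius $\rho$ about $z$, then $\Phi(z)$ is at distance at least $\rho$ from the vertices. Otherwise a shortest path to a nearest vertex would be the image of a part of a radius, and a vertex would be a value of $\Phi$.
\item[(c)] Let $\Omega$ be open and convex, and let the domains of developments $\Phi_k$ eventually contain each compact subset of $\Omega$. Then a subsequence converges, with its differentials, to a development of $\Omega$. This follows from (b) and the Arzel\`a--Ascoli theorem.
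\end{itemize}

\begin{definition}
A \emph{band} of width $w$ is a development $\Phi$ of an open horizontal strip of width $w$. Its \emph{direction} at $z$ is $d\Phi_z(e_1)$. Bands $\Phi$ and $\Psi$ \emph{cross at angle $\alpha$} if $\Phi(z)=\Psi(z')$ for some $z,z'$, and their directions at these points form the angle $\alpha$.
\end{definition}

By (b), every band has width at most $2\diam P$.

\begin{lemma}\label{angle}
There is $\alpha_0>0$ such that two bands of width $2\delta$ never cross at an angle belonging to $(0,\alpha_0)$.
\end{lemma}

\begin{proof}
Call a number $w\ge2\delta$ \emph{bad} if bands of widths $w$ and $2\delta$ can cross at arbitrarily small positive angles. We show that if $w$ is bad, then so is $w+\delta$. Since widths are bounded, it follows that $2\delta$ is not bad.

Let $\Phi_k$ and $\Psi_k$ have widths $w$ and $2\delta$ and cross at positive angles $\alpha_k\to0$. We may assume that $\Phi_k$ is defined on $\R\times(-w,0)$. Move the domain of $\Psi_k$ by a rigid motion so that the two maps agree to first order at the crossing point. By (a) they combine into one development $\Theta_k$ of the union of two strips, whose directions differ by $\alpha_k$. After a horizontal translation, the middle line of the second strip passes through the origin.

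The domains of $\Theta_k$ now eventually contain each compact subset of $\R\times(-w,\delta)$. By (c), a subsequence converges to a band $\Theta$ of width $w+\delta$.

The point $z=(0,-\delta/2)$ lies in both strips. For large $k$ we have $\Theta_k(z)=\Theta(z_k)$ with $z_k\to z$. At this point of $P^\circ$ the directions of $\Phi_k$ and $\Psi_k$ are distinct, and their angles with the direction of $\Theta$ at $z_k$ tend to zero. At least one of these two angles is positive. So $\Theta$ crosses $\Psi_k$, or a part of $\Phi_k$ of width $2\delta$, at an arbitrarily small positive angle.
\end{proof}

\begin{proposition}\label{periodic}
Every $r$-line on $P$ is periodic. Members of a connected subset of $\mathcal L(P)$ never pass through the same point with opposite velocities.
\end{proposition}

\begin{proof}
Let $\gamma\in\mathcal L(P)$. Since $P^\circ$ is flat, the normal exponential map of $\gamma$ is a band defined on $\R\times(-\delta,\delta)$. Extend it to the widest possible band $\Phi_\gamma$. Thus $\Phi_\gamma(t,0)=\gamma(t)$.

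If $\beta\in\mathcal L(P)$ is close enough to $\gamma$, then $\beta(0)=\Phi_\gamma(u,v)$ with $(u,v)$ small, and the bands of width $2\delta$ around $\beta$ and $\gamma$ cross there at an angle less than $\alpha_0$. By Lemma~\ref{angle} this angle is zero. By (a) and maximality,
\begin{equation}\label{transl}
\Phi_\beta=\Phi_\gamma\bigl(\,\cdot+(u,v)\bigr),
\end{equation}
including equality of the domains.

The shifts $\gamma(\cdot+n)$, $n\in\mathbb N$, have a limit point $\sigma\in\mathcal L(P)$. Take $n<n'$ for which both shifts are close to $\sigma$. By \eqref{transl}, their widest bands are translates of $\Phi_\sigma$ by vectors $(u,v)$ and $(u',v')$ with $|u|,|u'|<1/2$. Both bands have the same domain as $\Phi_\gamma$, a strip of finite width. Hence $v=v'$, and
\[
\gamma(t+n-u)=\Phi_\sigma(t,v)=\gamma(t+n'-u').
\]
So $\gamma$ is periodic.

Call two $r$-lines equivalent if their widest bands differ by a translation. By \eqref{transl} the equivalence classes are open. So all members of a connected subset have the form $t\mapsto\Phi(t+u,v)$ for a single band $\Phi$. Opposite velocities at one point would give $\Phi(z_1)=\Phi(z_2)$ and $d\Phi_{z_1}=-d\Phi_{z_2}$, since $\Phi$ preserves orientation. By (a) we would have $\Phi(z)=\Phi(z_1+z_2-z)$ near the segment $[z_1,z_2]$. At its midpoint this gives $d\Phi=-d\Phi$, which is impossible.
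\end{proof}

\subsection{Generic Polytopes}

The \emph{curvature} $\theta_v$ of a vertex $v$ is $2\pi$ minus the total angle at $v$. It equals the area of the set of outer unit normals at $v$, and $\sum_v\theta_v=4\pi$. Arithmetic conditions on curvatures are a classical way to exclude closed geodesics; compare \cite{Gr}.

\begin{definition}
A polytope is \emph{generic} if a relation $\sum_v n_v\theta_v\in2\pi\Z$ with integers $n_v$ holds only when all $n_v$ are equal.
\end{definition}

\begin{lemma}\label{null}
On a generic polytope, a closed geodesic has algebraic intersection number zero with every polygonal arc joining two vertices.
\end{lemma}

\begin{proof}
The group $H_1(P^\circ;\Z)$ is generated by small loops $c_v$ around the vertices, and $\sum c_v=0$. Parallel transport defines a homomorphism from this group to $\R/2\pi\Z$ that sends $c_v$ to $\theta_v$. The velocity of a closed geodesic is parallel, so its class $\sum n_vc_v$ lies in the kernel. Hence all $n_v$ are equal, and the geodesic is null-homologous in $P^\circ$. The claim follows, after subdividing the arc at any further vertices on it.
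\end{proof}

\begin{lemma}\label{generic}
For every polytope $P$ there are generic polytopes $P_k\to P$ such that each point of $P$ is the limit of a sequence of vertices $v_k\in P_k$.
\end{lemma}

\begin{proof}
Approximate $P$ by a strictly convex surface, and take the convex hull of a fine finite net on that surface. All points of the net are vertices. It remains to make this polytope generic by a small perturbation.

Put the origin inside it, and replace each vertex $v$ by $\lambda_vv$. If $\lambda$ ranges over a small open neighbourhood of $(1,\dots,1)$, all these points remain vertices. The curvature $\theta_v(\lambda)$ is the area of
\[
N_v=\{u\in S^2:\lambda_v\langle u,v\rangle\ge\lambda_w\langle u,w\rangle\text{ for all }w\},
\]
and it is continuous in $\lambda$. By Baire's theorem it suffices to show that, if the integers $n_v$ are not all equal, then $\sum n_v\theta_v(\lambda)$ is not constant on any open set.

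Let $A$ be the set of vertices at which $n_v$ takes its largest value $n^*$. Let $f(u)$ and $g(u)$ be the maxima of $\lambda_v\langle u,v\rangle$ over $v\in A$ and over $v\notin A$, respectively. Then $\max(f,g)>0$ on $S^2$, and $f-g$ takes both signs.

Multiply all $\lambda_v$, $v\in A$, by a number $t>1$ close to one. Each $N_v$ with $v\notin A$ can only shrink, and their union loses the open set $\{f<g<tf\}$. This set is non-empty, because $f=g>0$ at the boundary points of $\{f<g\}$. Hence
\[
\sum_v n_v\theta_v=4\pi n^*-\sum_{v\notin A}(n^*-n_v)\theta_v
\]
strictly increases.
\end{proof}

\subsection{Limit Curves}

Lemma~\ref{null} does not exclude self-intersecting closed geodesics whose crossings cancel, and we have no bound on their lengths. We deal with all of them at once by finding a place where every crossing has the same sign.

\begin{proposition}\label{kill}
Let $P_k\to P$ be as in Lemma~\ref{generic}. Then $P_k$ contains no $r$-line for all large $k$.
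\end{proposition}

\begin{proof}
Otherwise, after passing to a subsequence, each $P_k$ contains an $r$-line $\gamma_k$. It is periodic by Proposition~\ref{periodic}.

\emph{Step 1: a one-way point on $P$.} The time shifts of $\gamma_k$ form a compact connected subset $O_k$ of the compact metrizable space of 1-Lipschitz maps from $\R$ to a large closed ball in $\R^3$. Passing to a subsequence, we may assume that $O_k$ converges to a set $O$ in the Hausdorff metric. The set $O$ is non-empty, compact, connected and shift-invariant. By Lemma~\ref{limit}, $O\subset\mathcal L(P)$.

The union $E$ of the images of the members of $O$ is compact and contains no vertex. It meets the interior of some face $F$, since a geodesic running along an edge would reach a vertex. It does not contain this interior, since it avoids a neighbourhood of the vertices. So there is a closed round disc in the interior of $F$ whose interior misses $E$ and whose boundary contains a point $x\in E$.

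Every member of $O$ passing through $x$ is tangent to this disc. By Proposition~\ref{periodic}, all these passages have the same velocity. Choose coordinates in $\R^3$ so that $x=0$, this velocity is $e_1$, and the outer normal of $F$ is $e_3$. Write $B(\rho)$ for the Euclidean ball of radius $\rho$ about $0$. Fix $\rho>0$ such that $P\cap B(3\rho)$ lies in the interior of $F$.

\emph{Step 2: geodesics of $P_k$ are almost straight near $0$.} For large $k$, the set $P_k\cap B(2\rho)$ is a graph over a part of the plane of $F$, and its outer unit normals converge uniformly to $e_3$. Consider a unit-speed geodesic arc in this set. When it crosses an edge, its velocity jumps by a negative multiple of the sum of the two adjacent outer unit normals. So the third component of the velocity is non-increasing, and for large $k$ the length of each jump is at most twice the decrease of this component. (This is Liberman's classical argument; see \cite{Al}.) The third component tends to zero uniformly, since the velocity is tangent to $P_k$. Hence the total variation of the velocity tends to zero as $k\to\infty$, uniformly over all such arcs.

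\emph{Step 3: a one-way region on $P_k$.} We claim that there is $b\in(0,\rho)$ such that, for all large $k$, the one-sided velocities of $\gamma_k$ are within $1/2$ of $e_1$ whenever $\gamma_k$ is in $B(b)$.

If not, then along a subsequence there are times $t_k$ at which this bound fails and $\gamma_k(t_k)\to0$. A further subsequence of the shifts $\gamma_k(\cdot+t_k)$ converges to a member of $O$. By Step 1 the limit equals $te_1$ for $|t|\le\rho$. So the mean velocity of $\gamma_k$ on $[t_k-\rho,t_k+\rho]$ tends to $e_1$. These arcs lie in $B(2\rho)$, so by Step 2 the velocities at $t_k$ also tend to $e_1$. This contradiction proves the claim.

\emph{Step 4: the crossings do not cancel.} Choose vertices $v_k^\pm$ of $P_k$ converging to $\pm\frac b2e_2$. Let $\sigma_k\subset P_k\cap B(b)$ be the arc between them whose projection to the plane of $F$ is a straight segment. The direction of this segment tends to $e_2$. By Step 3, for large $k$ all intersections of $\gamma_k$ with $\sigma_k$ are transversal and have the same sign. There is at least one intersection, because suitable shifts of $\gamma_k$ converge to $te_1$ on $[-\rho,\rho]$. So the algebraic intersection number is not zero, contrary to Lemma~\ref{null}.
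\end{proof}

\subsection{End of the Proof}

Polytopes are dense among convex surfaces. By Proposition~\ref{kill}, the surfaces without $r$-lines therefore form a dense set, and by Lemma~\ref{limit} this set is open. Intersect these sets over $r=1/n$, $n\in\mathbb N$. An $r$-line is also an $r'$-line for $r'<r$, so a surface in the intersection has no $r$-line for any $r$. Lion wins on it by Proposition~\ref{trail}. The last sentence of the theorem follows from \cite{Kl}. \qed

\section{Proof of Theorem 3}\label{s7}

\subsection{Warped Products}

We use products in which the players control the two coordinates independently. Let $B$ and $F$ be compact geodesic spaces, and let $\varphi\colon B\to[0,\infty)$ be continuous. Let $B\times_\varphi F$ be obtained from $B\times F$ by collapsing $\{b\}\times F$ to a point for each $b$ with $\varphi(b)=0$. Call a curve $(b(t),f(t))$ in this set \emph{admissible} if $b(\cdot)$ is 1-Lipschitz and
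\[
d_F(f(s),f(t))\le\int_s^t\frac{du}{\varphi(b(u))}
\]
whenever $\varphi\circ b>0$ on $[s,t]$. Define the distance $d$ between $(b,f)$ and $(b',f')$ as the infimum of the durations of admissible curves joining them. Then
\[
d_B(b,b')\le d\le d_B(b,b')+\varphi(b)\,d_F(f,f').
\]
If $\varphi(b)>0$, the continuity of $\varphi$ also gives $d_F(f,f')\le(1+o(1))\,d/\varphi(b)$ as $d\to0$.

These estimates show that $d$ is a metric and that its 1-Lipschitz curves are exactly the admissible ones. They also show that the identity map from the compact quotient space to this metric space is continuous, hence a homeomorphism. By construction $d$ is a length metric, so $B\times_\varphi F$ is a compact geodesic space.

\begin{lemma}\label{warp}
If Lion wins in $B$ and in $F$, then he wins in $B\times_\varphi F$.
\end{lemma}

\begin{proof}
Keeping his second coordinate fixed, Lion can make the first coordinates of the players arbitrarily close. The value is 1-Lipschitz in each argument, by the proof of Lemma~\ref{value}(1). So it suffices to show that the value is zero when the first coordinates coincide.

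In this case Lion copies Man's first coordinate $b(t)$. As long as $\varphi(b(t))>0$, he plays his strategy for $F$, with capture radius $\eps$, in the new time
\[
\tau(t)=\int_0^t\frac{du}{\varphi(b(u))}.
\]
This is admissible and non-anticipative. If $\varphi(b(t))$ ever vanishes, the players meet. Otherwise $\tau(t)\to\infty$, since $\varphi$ is bounded, and at some time the distance is at most $\eps\max\varphi$.
\end{proof}

\begin{lemma}\label{cone}
For every compact geodesic space $Y$, Lion wins in the cone $[0,1]\times_\varphi Y$, where $\varphi(z)=z$.
\end{lemma}

\begin{proof}
Lion uses the radial strategy. He goes to the apex, and then increases his first coordinate at unit speed while copying Man's second coordinate. This is admissible as long as his first coordinate is smaller than Man's. Within one unit of time they become equal, and the players meet.
\end{proof}

\begin{lemma}\label{quot}
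If Lion wins in $K$, and $H$ is a finite group of isometries of $K$, then he wins in $K/H$.
\end{lemma}

\begin{proof}
Lion successively lifts Man's positions at multiples of $h$ to points of $K$ at consecutive distances at most $h$. In $K$ he plays against a fictitious evader who runs through these points with delay $h$, and he projects his trajectory to $K/H$. The capture radius grows by at most $2h$.
\end{proof}

\subsection{End of the Proof}

By Theorem~\ref{th2} there is a geodesic space $F$ homeomorphic to $S^2$ in which Lion wins. Lemma~\ref{warp} with $\varphi\equiv1$ shows that his win passes to products with the maximum metric. So item 4 follows from the other three.

For $n\ge3$, let $B$ be the closed unit ball in $\R^{n-2}$, and put $\varphi(b)=1-|b|$. Lion wins in $B$ by Proposition~\ref{trail}. Hence he wins in $B\times_\varphi F$, which is homeomorphic to the join $S^{n-3}*S^2=S^n$.

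The symmetric group acts on $F^n$ by isometries, and the quotient is the $n$-th symmetric power of $S^2$. Sending a binary form of degree $n$ to its roots identifies $\mathbb{CP}^n$ with this quotient. So item 2 follows from Lemma~\ref{quot}.

Finally, every Peano continuum $Y$ has a geodesic metric by the Bing--Moise theorem \cite{Bi,Moi}. Let $B$ be the cone over $Y$ from Lemma~\ref{cone}, and put $\psi(z,y)=1-z$. By Lemma~\ref{warp}, Lion wins in $B\times_\psi F$. This space is homeomorphic to the join $Y*S^2$, which is the triple suspension of $Y$. \qed

\end{document}
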